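# The Price of Hindsight in Linear Bandits and Bandit PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against an adaptive adversary, a bandit learner can be compared with the best action in expectation (pseudo-regret) or with the best action for the gains that actually occurred (regret). Blanchard, Ostrovskii and Saha (2026) determined the minimax pseudo-regret of Bandit PCA up to logarithmic factors. We ask whether results of this kind also determine the minimax regret, and show that in general they do not. For all large $n$ and all $T\ge n^{11}$, we construct an action set in $\mathbb R^n$ on which pseudo-regret $O(\sqrt{nT\log n})$ is achievable against every adaptive adversary, while every learner can be forced to incur regret $\Omega(n^{2/3}\sqrt{T/\log T})$. Hence no general method can turn pseudo-regret bounds into high-probability bounds at a polylogarithmic cost. The adversary builds the comparator out of the learner's estimation errors, which lets it disclose most of the comparator without disclosing where to explore. For Bandit PCA itself, we prove that there is no such gap: with $d\times d$ gain matrices of rank $r$, an efficient algorithm has regret $O(r\sqrt{dT}\log^{3/2}(dT/\delta))$ with probability $1-\delta$.

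## 1 Introduction

Most analyses of adversarial bandits fix a comparator, estimate its gains without bias, and take expectations. This bounds the pseudo-regret. When the adversary reacts to the learner, however, the best action in hindsight depends on the learner's own random choices, and unbiasedness no longer controls it. In this paper we study how much this costs.

**Two notions of regret.** In each round $t\in[T]$, the adversary picks a gain vector $g_t$, and the learner picks $a_t\in\mathcal A\subset\mathbb R^n$ and observes $\langle g_t,a_t\rangle$. The pseudo-regret and the regret are
$$
\overline{\mathrm{Reg}}_T=\max_{u\in\mathcal A}\mathbb E\sum_{t=1}^T\langle g_t,u-a_t\rangle,
\qquad
\mathrm{Reg}_T=\max_{u\in\mathcal A}\sum_{t=1}^T\langle g_t,u-a_t\rangle .
$$
One always has $\overline{\mathrm{Reg}}_T\le\mathbb E\,\mathrm{Reg}_T$, with equality for a fixed sequence of gains.

**Connection to Bandit PCA.** In Bandit PCA [KN19], the actions are the rank-one projectors in $\mathbb R^d$, and the gains are matrices $0\preceq G_t\preceq I$ of rank at most $r$. The minimax pseudo-regret is $r\sqrt{dT}$ up to logarithms [BOS26]. The lower bound of [BOS26] uses an adaptive adversary, although its comparator is drawn before the game. This raises the question of whether an adversary that may already adapt its gains benefits from also adapting the comparator.

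**Prior work and challenges.** The known results suggest that it does not. A long line of work [ACFS02, BDH+08, AR09, LLWZ20] develops high-probability versions of pseudo-regret bounds. The two minimax rates agree up to logarithms for multi-armed bandits [ACFS02], for the worst action set in each dimension [BCK12, ZL22], and for the Euclidean ball [BCK12, May26]. The high-probability lower bounds of [GL16] concern the dependence on the confidence level. To our knowledge, no linear bandit problem was known in which the two rates differ polynomially.

For Bandit PCA, the rank-dependent bounds of [KN19, BOS26] control only the pseudo-regret. Applying [ZL22] to a net of the sphere gives regret $\tilde O(d^{3/2}\sqrt T)$, which is larger by a factor $d/r$.

| Problem | Pseudo-regret | Regret | Reference |
|---|---|---|---|
| $n$ arms | $\sqrt{nT}$ | $\sqrt{nT}$ | [ACFS02] |
| Worst set in $\mathbb R^n$ | $n\sqrt T$ | $n\sqrt T$ | [BCK12, ZL22] |
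| Euclidean ball | $\sqrt{nT}$ | $\sqrt{nT}$ | [BCK12, May26] |
| The set of Section 3 | $\le\sqrt{nT}$ | $\ge n^{2/3}\sqrt T$ | **Theorem 1** |
| Rank-$r$ Bandit PCA | $r\sqrt{dT}$ | $r\sqrt{dT}$ | [BOS26], **Theorem 2** |

*Table 1: Minimax rates against adaptive adversaries, up to logarithmic factors.*

**Our contributions.** Our main result is a polynomial separation.

**Theorem 1.** *There are universal constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and $T\ge n^{11}$, some finite subset $\mathcal A$ of the probability simplex in $\mathbb R^n$ has both of the following properties.*

*(a) There is a learner with $\overline{\mathrm{Reg}}_T\le C\sqrt{nT\log n}$ against every adaptive adversary.*

*(b) There is an adaptive adversary, with gains in $[-1,1]^n$, against which every learner has*
$$
\mathrm{Reg}_T\ge c\,n^{2/3}\sqrt{T/\log T}
$$
*both in expectation and with probability at least $1/2$.*

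*The same statements hold for the convex hull of $\mathcal A$.*

At polynomial horizons, the ratio of the two minimax values is therefore $\tilde\Omega(n^{1/6})$. A high-probability version of a pseudo-regret bound must thus use the geometry of the problem. Our second result does this for Bandit PCA.

**Theorem 2.** *Let $d\ge2$, $r\ge1$ and $\delta\in(0,1)$. Suppose that an adaptive adversary plays $0\preceq G_t\preceq I$ with $\operatorname{tr}G_t\le r$. With probability at least $1-\delta$, the algorithm of Section 5 satisfies, for a universal constant $C$,*
$$
\max_{|u|=1}\sum_{t=1}^T\big(u^\top G_tu-w_t^\top G_tw_t\big)\le C\,r\sqrt{dT}\,\log^{3/2}(2dT/\delta).
$$

Together with the trivial bound $T$, this matches the lower bound of [BOS26] up to logarithms. The proofs use three ideas.

1. **Exploration that requires disagreement.** Our actions are divided into levels. A level can be measured accurately only by actions that mix two different choices on an earlier level. To keep a level hard, the adversary must make the earlier levels of the comparator public.
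2. **A comparator made of estimation errors.** As in [BOS26], our adversary works in phases and stops rewarding what the learner has found. It then defines the comparator through the whitened posterior error. This vector is independent of the learner's observations, so it can be published safely.
3. **One-sided self-normalization.** In Bandit PCA, we write the estimation error as $S+S^\top$ and normalize $S$ on one side only. A linear bonus then covers the error in all directions at once, without a union bound over the sphere.

## 2 Problem statement

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\lesssim$ hides universal constants. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For $\Gamma\succeq0$, we put $|x|_\Gamma^2=x^\top\Gamma x$ and denote the pseudo-inverse by $\Gamma^\dagger$. The positive part of a symmetric matrix $M$ is $M_+$.

**Linear bandit protocol.** The set $\mathcal A$ and the horizon $T$ are known. In round $t$:

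1. The adversary, knowing $a_1,\dots,a_{t-1}$, chooses $g_t$ with $|\langle g_t,a\rangle|\le1$ for all $a\in\mathcal A$.
2. The learner, knowing its earlier actions and rewards, chooses $a_t\in\mathcal A$.
3. The learner receives and observes $y_t=\langle g_t,a_t\rangle$.

Both players may randomize. In Bandit PCA, $a_t=w_tw_t^\top$ for a unit vector $w_t$, and $g_t=G_t$.

## 3 An action set with small pseudo-regret

### 3.1 Action set construction

By leaving some coordinates unused, we may assume that $n=2k^3$ for a large integer $k$. Set
$$
\lambda=k^8/\sqrt T,\qquad \gamma=\sqrt{n/T}.
$$
Since $T\ge n^{11}$, we have
$$
\lambda k^3\le1,\qquad \lambda^2k^2\le\gamma\le1/2. \tag{1}
$$

Index the coordinates by $(j,i,l,b)\in[k]^3\times\{\pm1\}$. We call $j$ the *level*, $i$ the *row*, $l$ the *position* and $b$ the *sign*. For a string $\xi\in\{\pm1\}^k$, let
$$
v(j,i,\xi)=k^{-2}\sum_{l\in[k]}e_{(j,i,l,\xi_l)} .
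$$

A *word of depth* $J\in[k]$ is a tuple $\omega=(i,\xi^1,\dots,\xi^J,c)$. It consists of a row, $J$ strings, and a coordinate $c$ of level greater than $J$, called the *spike*. The spike may lie in any row, and it is omitted when $J=k$. The word defines the probability vector
$$
\phi(\omega)=\sum_{j\le J}v(j,i,\xi^j)+(1-J/k)\,e_c .
$$

**The set $\mathcal A$ consists of all vectors**
$$
(1-\lambda)\phi(\omega)+\lambda\phi(\omega'),
$$
**where $\omega,\omega'$ have the same depth $J$, and either $J=k$ or their $J$-th strings differ.**

Let $K=\operatorname{conv}\mathcal A$, and note that $\log|\mathcal A|\lesssim k^2$.

**Lemma 3.** *Let $h\in[k]$, and let $\nu$ be a distribution on words of depth at least $h$. If no value of $\xi^h$ has probability greater than $1-\lambda$, then $\mathbb E_\nu\phi(\omega)\in K$.*

*Proof.* If $\omega$ has depth greater than $h$, keep its row and its first $h$ strings, and draw a spike above level $h$ with probability proportional to $\phi(\omega)_c$. This preserves the mean of $\phi$, so we may assume that all words have depth $h$.

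The admissible $\nu$ then form a polytope. Since $\lambda<1/2$, at most one of the constraints on $\xi^h$ is tight at any point. Hence each vertex has two atoms, with weights $1-\lambda$ and $\lambda$ and with different $h$-th strings. Its mean belongs to $\mathcal A$. ∎

### 3.2 Algorithm construction

We use minimax duality and an information-theoretic analysis, following [RV16, BDKP15]. The learner replaces each reward by a random sign with the same mean, and keeps only that sign. By Appendix A.1, we may assume that the comparator $u$ and the adversary's strategy are drawn before the game from a known prior. We write $\mathbb P_t,\mathbb E_t$ for conditioning on the actions and signs before round $t$.

Fix one representation of each action, and write
$$
u=(1-2\lambda)\phi(\omega)+2\lambda m,\qquad
\omega=(\iota,\xi^1,\dots,\xi^J,c^\star),\qquad
m=\tfrac12\big(\phi(\omega)+\phi(\omega')\big).
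$$
The *midpoint* $m$ lies in $K$, because swapping $\omega$ and $\omega'$ gives another action. To play a point of $K$ means to play a random action with that mean.

**Maintenance stage.** The learner keeps a current level $h$, initially $1$, and guesses $\bar\xi^1,\dots,\bar\xi^{h-1}$. Let
$$
\mathcal E=\{J\ge h\text{ and }\xi^j=\bar\xi^j\text{ for all }j<h\}.
$$
Each round starts with the following loop. While $h\le k$ and some string $\xi$ satisfies $\mathbb P_t(\mathcal E,\ \xi^h\ne\xi)\le2\lambda$, set $\bar\xi^h=\xi$ and increase $h$ by one. If $h$ reaches $k+1$, then $\mathcal E$ is empty.

**Sampling stage.** If $h\le k$, let $\bar\phi=\mathbb E_t[\phi(\omega)\mid\mathcal E]$. Its coordinates above level $h$ sum to $\beta=1-h/k$. When $\beta>0$, let $q$ be the distribution proportional to these coordinates.

By the Kiefer–Wolfowitz theorem [KW60], there is a distribution $p_0$ on $\mathcal A$ such that $\langle\theta,a\rangle^2\le n\,\mathbb E_{a'\sim p_0}\langle\theta,a'\rangle^2$ for all $\theta\in\mathbb R^n$ and $a\in K$. The learner acts as follows.

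1. With probability $\gamma$, play a sample from $p_0$.
2. Otherwise, draw $u'$ from the posterior of $u$. If $u'\notin\mathcal E$, play $u'$.
3. If $u'\in\mathcal E$, play $u'$ with probability $1/2$, its midpoint with probability $\lambda$, and $\frac12(\bar\phi+\phi(\tilde\omega))$ otherwise. Here $\tilde\omega$ is the word of depth $h$ with the row and first $h$ strings of $u'$, and with an independent spike drawn from $q$ if $h<k$.

After maintenance, no value of $\xi^h$ has probability above $1-2\lambda$ given $\mathcal E$. Lemma 3 therefore shows that the last point in step 3 lies in $K$.

### 3.3 Proof sketch of Theorem 1(a)

Spikes make the levels above $h$ easy to learn, and the levels below $h$ are essentially known. Level $h$ has about $k^2$ relevant dimensions. If $\xi^h$ says little about the row $\iota$, its effective dimension is only $k$. Otherwise, learning $\xi^h$ uses up some of the entropy of $\iota$, and this can happen on only $\log k$ levels on average.

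To make this precise, we use three statistics of $u$, all depending on the round.

- Call $u$ *stray* if $\xi^j\ne\bar\xi^j$ for some $j\le\min(J,h-1)$. Let $X=u$ if $u$ is stray, and $X=(\iota,J,c^\star)$ otherwise.
- Let $\Xi=\xi^h$ on $\mathcal E$, and $\Xi=*$ otherwise.
- Let $\pi_i$ be the value of $\mathbb P_t(\iota=i\mid\mathcal E)$ in the first round played at the current level. *Flag* a pair $(i,\xi)$ as soon as $\mathbb P_t(\iota=i\mid\Xi=\xi)>e^2\pi_i$, and keep the flag until $h$ changes. Let $F=(\iota,\Xi)$ if this pair is flagged, and $F=*$ otherwise.

Let $\mathcal I_t(\cdot)$ denote mutual information, under $\mathbb P_t$, with the action and sign of round $t$. Its conditional version is $\mathcal I_t(\cdot\mid\cdot)$.

**Lemma 4 (One round).**
$$
\mathbb E_t\langle g_t,u-a_t\rangle\lesssim\gamma+\sqrt{k^3\mathcal I_t(X)+k^2\mathcal I_t(F)+k^2\mathcal I_t(\iota\mid\Xi)+k\,\mathcal I_t(u)} .
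$$

**Lemma 5 (Information budgets).**
$$
\mathbb E\sum_t\mathcal I_t(X)\lesssim\log k,\qquad
\mathbb E\sum_t\big(\mathcal I_t(F)+\mathcal I_t(\iota\mid\Xi)\big)\lesssim k\log k,\qquad
\mathbb E\sum_t\mathcal I_t(u)\lesssim k^2 .
$$

Both lemmas are proved in Appendix A. By Cauchy–Schwarz, they bound the Bayesian regret by $O(\gamma T+\sqrt{Tk^3\log k})=O(\sqrt{nT\log n})$, which is Theorem 1(a).

## 4 Lower bound for the regret

### 4.1 Adaptive adversary construction

The game has $k$ phases of $N=\lfloor T/k\rfloor$ rounds, and any remaining rounds have zero gains. Set
$$
s=\frac1{12\sqrt{\log T}},\qquad \sigma^2=\frac{s^2k^5}{20N}.
$$
These parameters satisfy
$$
\sigma\le s,\qquad k^5\sigma\le\lambda,\qquad N\sigma\ge sk^2\sqrt{T/40}. \tag{2}
$$

The adversary first draws a secret row $\iota$ uniformly from $[k]$. Phase $j$ will produce a string $\xi^j$. The *public record* consists of the actions, the rewards, and the strings of completed phases.

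**Interaction stage.** At the start of phase $j$, draw a fresh $\theta\sim\mathcal N(0,\sigma^2I_{k^2})$, indexed by rows and positions. Let $\hat\theta_{t-1}$ be its mean given the public record before round $t$. With independent $\zeta_t\sim\mathcal N(0,1)$, play
$$
g_t(j',i,l,b)=s\zeta_t+
\begin{cases}
-\frac13\,\mathbf 1\{b\ne\xi^{j'}_l\}, & j'<j,\\
b\,(\theta-\hat\theta_{t-1})_{i,l}, & j'=j,\\
0,& j'>j .
\end{cases}
$$

**Disclosure stage.** At the end of the phase, let $\hat\theta$ and $\Sigma_j$ be the posterior mean and covariance of $\theta$. Let $\Sigma_{j,i}$ be the $k\times k$ diagonal block of $\Sigma_j$ for row $i$. Set
$$
\xi^j=\operatorname{sign}\big(\Sigma_{j,\iota}^{-1/2}(\theta-\hat\theta)_\iota\big).
$$

If some $g_t$ would leave $[-1,1]^n$, the adversary plays zero from that round on.

### 4.2 Proof sketch of Theorem 1(b)

Subtracting $\hat\theta_{t-1}$ makes the learner's expected gain from the signal zero. The comparator $\phi(\iota,\xi^1,\dots,\xi^k)$ gains in proportion to the posterior uncertainty left in row $\iota$.

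The learner could try to reduce this uncertainty with spikes. But a spike on level $j$ requires two different strings on an earlier level, and one of them is penalized. It could also try to concentrate its samples on row $\iota$. But each $\xi^j$ is uniform whatever $\iota$ is, so the row stays hidden.

Each phase thus contributes about $sk\sqrt{kN}$, and the total is about $sk^2\sqrt T$. Appendix B gives the proof.

## 5 High-probability algorithm for Bandit PCA

### 5.1 Algorithm construction

We use mirror descent with the log-determinant regularizer [KN19] and the layered estimator of [BOS26], without its epochs. The bonus follows the negative-regret technique of [LLWZ20], in the matrix form of [ZAK22].

The symbols in this section and in Appendix C are independent of those above. Let
$$
\ell=24\log\frac{2dT}\delta,\qquad L=\lceil\log_2(dT)\rceil\le\ell,\qquad \gamma=\frac{d\ell^2}T,\qquad \eta=\frac1{48r}\sqrt{\frac d{\ell T}} .
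$$
We assume $T\ge2d\ell^3$, since otherwise Theorem 2 is trivial. Thus $\gamma L\le1/2$. Let $\Omega=\{W\succeq I/(dT):\operatorname{tr}W=1\}$, $W_1=I/d$ and $P_0=dI$.

**Layered sampling.** For $\alpha\in[L]$, let $\Pi_\alpha$ be the spectral projector of $W_t$ onto eigenvalues at least $\mu_\alpha=2^{-\alpha}$. Put $\Pi_0=0$, $Q_\alpha=\Pi_\alpha-\Pi_{\alpha-1}$ and $D_\alpha=\operatorname{rank}\Pi_\alpha$. Let $L'$ be the number of layers with $D_\alpha>0$. Select such a layer with probability
$$
p_\alpha=(1-\gamma L')\mu_\alpha D_\alpha/2+\gamma ,
$$
and draw $w_t$ uniformly from the unit sphere of the range of $\Pi_\alpha$.

With the remaining probability, play an eigenvector of $W_t-\frac12\sum_\alpha\mu_\alpha\Pi_\alpha\succeq0$, chosen proportionally to its eigenvalue.

**Gain estimation.** If layer $\alpha$ was selected, write $D=D_\alpha$ and set
$$
A=\frac{Dy_t}2\big((D+2)w_tw_t^\top-\Pi_\alpha\big),\qquad
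C_t=\frac1{p_\alpha}\big(I-\tfrac12Q_\alpha\big)AQ_\alpha .
$$
Set $C_t=0$ instead if no layer was selected, or $Dy_t>\ell r$, or $D\,w_t^\top W_tw_t>\ell$. Let $\widehat G_t=C_t+C_t^\top$.

**Bonus and update.** Let
$$
N_t=\big(I-W_t^{1/2}P_{t-1}W_t^{1/2}\big)_+,\qquad P_t=P_{t-1}+W_t^{-1/2}N_tW_t^{-1/2}.
$$
With $\mathcal B$ the Bregman divergence of $-\log\det$, set
$$
W_{t+1}=\arg\max_{W\in\Omega}\ \big\langle W,\ \eta\widehat G_t+\tfrac14(P_t-P_{t-1})\big\rangle-\mathcal B(W\|W_t).
$$

### 5.2 Proof sketch of Theorem 2

The bonus costs $O(d\ell/\eta)$ in total. In exchange, it subtracts $u^\top P_Tu/(4\eta)$ from the estimated regret against each $u$.

Let $S=\sum_t(\mathbb E_tC_t-C_t)$. The estimation error in direction $u$ is essentially
$$
2u^\top Su\le \frac{u^\top P_Tu}{4\eta}+4\eta\|SP_T^{-1/2}\|^2 .
$$
The first term cancels against the bonus. The matrices $P_t$ increase and dominate $W_t^{-1}$, which gives $\|SP_T^{-1/2}\|\lesssim r\ell\sqrt T$ with high probability. Appendix C gives the proof.

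## 6 Conclusion and perspectives

Letting the comparator depend on the learner's play can raise the minimax rate of a linear bandit problem polynomially, even when the gains are already adaptive. In Bandit PCA it costs at most logarithmic factors. Three questions remain open.

**The largest possible gap.** We do not know whether the exponent $1/6$ is the largest one attainable.

**One action set for all horizons.** Our set depends on $T$ through $\lambda$. The proofs allow any $\lambda$ with $k^8/\sqrt T\le\lambda\le(n/T)^{1/4}/k$, so a single set can serve a polynomially wide range of horizons. They do not give a separation as $T\to\infty$ for a fixed set.

**Computation.** The algorithm of Theorem 2 runs in polynomial time. The learner of Theorem 1(a) comes from the minimax theorem, and we have no efficient version of it.

## Appendix A. Proof of the pseudo-regret upper bound

### A.1 Reduction to a prior

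The admissible gains, projected onto the span of $\mathcal A$, form a polytope. Consider the following finite zero-sum game. The learner chooses a map from histories of actions and signs to actions. The adversary chooses $u\in\mathcal A$ and a map from such histories to vertices of the polytope. The payoff is $\mathbb E\sum_t\langle g_t,u-a_t\rangle$.

The law of each sign and the payoff of each round are affine in $g_t$. Hence any adaptive adversary, together with any fixed comparator, is equivalent to a mixed strategy in this game. By von Neumann's theorem, it suffices to bound the payoff against each known mixed strategy.

In this game, $a_t$ is independent of $(u,g_t)$ under $\mathbb P_t$. This is the property that fails for a comparator chosen in hindsight.

### A.2 Proof of Lemma 4

All expectations in this subsection are under $\mathbb P_t$. For a statistic $Z$ of $u$, let $\Theta_Z=\mathbb E[g_t\mid Z]-\mathbb Eg_t$. Let $M=\mathbb E\,a_ta_t^\top$. Given $a_t$ and $Z$, the observed sign has mean $\langle\mathbb E[g_t\mid Z],a_t\rangle$. So, whenever $Z'$ is a function of $Z$, Pinsker's inequality gives
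$$
\mathbb E|\Theta_Z-\Theta_{Z'}|_M^2\le2\,\mathcal I_t(Z\mid Z')\le 2\,\mathcal I_t(u). \tag{3}
$$

We also use Cauchy–Schwarz in the following form. If the random vector $U$ lies in the range of $\Gamma\succeq0$, then
$$
|\mathbb E\langle\Theta,U\rangle|^2\le\mathbb E|\Theta|_\Gamma^2\cdot\mathbb E|U|_{\Gamma^\dagger}^2 . \tag{4}
$$
For $\Gamma=\mathbb EUU^\top$, the last factor equals $\operatorname{rank}\Gamma$.

**Step 1: The sampling distribution.** Define
$$
V=\mathbf 1_{\mathcal E}\big(v(h,\iota,\xi^h)-\mathbb E[v(h,\iota,\xi^h)\mid\mathcal E,\iota]\big),\qquad
R=\mathbf 1_{\mathcal E}\sum_{h<j\le J}v(j,\iota,\xi^j).
$$
Let $\Gamma=\mathbb EVV^\top$ and $\varepsilon=\mathbb P_t(\mathcal E)$. If $h\ge k$, then $R=0$ and we omit all terms involving $q$. If $h>k$, then also $V=0$. For every fixed $\theta\in\mathbb R^n$,
$$
|\theta|_M^2\ge\tfrac14\mathbb E\langle\theta,u\rangle^2,\qquad
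|\theta|_M^2\ge\frac\gamma n\max_{a\in K}\langle\theta,a\rangle^2, \tag{5}
$$
$$
|\theta|_M^2\ge\tfrac1{32}\big(|\theta|_\Gamma^2+\varepsilon\beta^2\operatorname{Var}_{c\sim q}(\theta_c)\big). \tag{6}
$$

The bounds (5) come from playing $u'$ and from playing $p_0$.

For (6), a point $\frac12(\bar\phi+\phi(\tilde\omega))$ is played with probability at least $\varepsilon/8$. Replacing it by a random action with the same mean only increases second moments. Hence $|\theta|_M^2\ge\frac\varepsilon{32}\operatorname{Var}\langle\theta,\phi(\tilde\omega)\rangle$. The independent spike contributes $\beta^2\operatorname{Var}_q(\theta_c)$ to this variance. The strings contribute at least their expected variance given the row, which is $|\theta|_\Gamma^2/\varepsilon$.

**Step 2: Decomposition.** Since $\phi(\tilde\omega)$ has mean $\bar\phi$, steps 2 and 3 of the sampling stage together have mean $\mathbb Eu$. Therefore
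$$
\mathbb E\langle g_t,u-a_t\rangle\le2\gamma+\mathbb E\langle\Theta_u,u\rangle .
$$
Let $\Delta=\Theta_u-\Theta_X$. The vector $\phi(\omega)-V-R$ is a function of $X$, and $\mathbb E[\Delta\mid X]=0$. Hence
$$
\mathbb E\langle\Theta_u,u\rangle=\mathbb E\langle\Theta_X,u\rangle+2\lambda\,\mathbb E\langle\Delta,m\rangle+(1-2\lambda)\,\mathbb E\langle\Delta,R+V\rangle .
$$
By (3)–(5), the first term is $O(\sqrt{n\mathcal I_t(X)})$. The second is $O(\lambda\sqrt{n\mathcal I_t(u)/\gamma})$, which is $O(\sqrt{k\mathcal I_t(u)})$ by (1).

**Step 3: The levels above $h$.** Let $\bar\Delta=\sum_cq_c\Delta_c$. The mass $\sum_cR_c$ is a function of $X$, so
$$
\mathbb E\langle\Delta,R\rangle=\mathbb E\sum_c(\Delta_c-\bar\Delta)R_c .
$$
We have $\mathbb ER_c^2\le k^{-2}\mathbb ER_c\le k^{-2}\varepsilon\beta q_c$, and there are $\beta n$ coordinates above level $h$. Cauchy–Schwarz, (6) and (3) give
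$$
|\mathbb E\langle\Delta,R\rangle|^2\le\mathbb E\operatorname{Var}_q(\Delta_c)\cdot\frac{\varepsilon\beta^2n}{k^2}\lesssim k\,\mathcal I_t(u).
$$

**Step 4: Level $h$.** The matrix $\Gamma$ is block diagonal over the rows, and each block has rank at most $k$. Therefore
$$
\mathbb E\big[\mathbf 1\{\iota=i\}\,|V|_{\Gamma^\dagger}^2\big]\le k\quad\text{for each }i\in[k]. \tag{7}
$$
Let $U=V\mathbf 1\{F=*\}$. Then $U$ is a function of $(\iota,\Xi)$, and $V-U$ is a function of $F$. Consequently,
$$
\mathbb E\langle\Delta,V\rangle=-\mathbb E\langle\Theta_X,V\rangle+\mathbb E\langle\Theta_F,V-U\rangle
+\mathbb E\langle\Theta_{(\iota,\Xi)}-\Theta_\Xi,U\rangle+\mathbb E\big\langle\Theta_\Xi,\mathbb E[U\mid\Xi]\big\rangle .
$$
By (3), (4), (6) and (7), the first three terms are at most constant multiples of $k\sqrt{\mathcal I_t(X)}$, $k\sqrt{\mathcal I_t(F)}$ and $k\sqrt{\mathcal I_t(\iota\mid\Xi)}$.

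For the fourth term, write $p(i\mid\xi)=\mathbb P_t(\iota=i\mid\Xi=\xi)$, and let $V(i,\xi)$ be the corresponding value of $V$. The block structure and the flagging rule give
$$
\big|\mathbb E[U\mid\Xi=\xi]\big|_{\Gamma^\dagger}^2
=\sum_{i:\,(i,\xi)\text{ unflagged}}p(i\mid\xi)^2\,|V(i,\xi)|_{\Gamma^\dagger}^2
\le e^2\sum_i\pi_i\,p(i\mid\xi)\,|V(i,\xi)|_{\Gamma^\dagger}^2 .
$$
By (7), the expectation of the right side is at most $e^2k\sum_i\pi_i=e^2k$. So the fourth term is $O(\sqrt{k\mathcal I_t(u)})$. Adding the bounds proves the lemma. ∎

### A.3 Proof of Lemma 5

Mutual information is the expected decrease of posterior entropy. Thus $\mathbb E\sum_t\mathcal I_t(u)\le\log|\mathcal A|\lesssim k^2$.

While $h$ is fixed, $\Xi$ is a fixed statistic, and the conditional entropy of $\iota$ given $\Xi$ telescopes. Thus $\mathbb E\sum_t\mathcal I_t(\iota\mid\Xi)\le(k+1)\log k$.

**Step 1: Statistics that change.** The partitions defined by $X$ and $F$ change between rounds, either by merging cells or by splitting an event off a cell. Merging does not increase entropy. Splitting off an event of current posterior probability $\mu$ increases it by at most
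$$
\mu\log(e/\mu)\le\mu\log B+1/B\qquad\text{for any }B\ge1 .
$$
If there are at most $B$ splits, the total expected information is therefore at most
$$
(\text{initial entropy})+1+\log B\cdot\mathbb E\sum_{\text{splits}}\mu . \tag{8}
$$

For $X$, the initial entropy is $O(\log k)$, and each action becomes stray at most once. Each increase of $h$ creates strays of total probability at most $2\lambda$. So (8) is $O(\log k+k^2\cdot k\lambda)=O(\log k)$, by (1).

For $F$, the initial entropy is zero and we may take $B=k^22^k$. Here $\mathbb E\sum\mu$ is the expected number of levels at which the comparator's own pair gets flagged. It remains to show that this number is at most $\log k$.

**Step 2: Counting flags.** Let $\mathcal H_t$ be the history before round $t$. Let $\tau_h$ be the first round played at a level at least $h$, or $T+1$ if there is none. Put $Z_h=(\xi^1,\dots,\xi^{\min(J,h)})$. For $h=1,\dots,k$ in turn, list the $\sigma$-fields
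$$
\mathcal G_h=\sigma\big(\mathcal H_{\tau_h},Z_{h-1},\mathbf 1\{J\ge h\}\big),
\quad\text{then}\quad
\sigma(\mathcal H_t,Z_h)\ \text{ for }\tau_h\le t\le\tau_{h+1},
$$
and end the list with $\mathcal G_{k+1}$. This list is increasing. For each row $i$, the conditional probability $p$ of $\{\iota=i\}$ is a martingale along it.

Let $p_{(h)}$ be its value at $\mathcal G_h$. On the event $\mathcal E$ of a level $h$ at which some round is played, $p_{(h)}=\pi_i$, and the subsequent values within that level are $\mathbb P_t(\iota=i\mid\Xi)$. Stop the martingale when $(i,\Xi)$ is flagged, or at the end of the level, and call the stopped value $p'$.

Let $\psi(x)=x\log x$. The Bregman divergence $x\log(x/x_0)-x+x_0$ of $\psi$ is nonnegative, and it is at least $x$ when $x\ge e^2x_0$. By optional stopping and Jensen's inequality,
$$
\begin{aligned}
\mathbb P\big(\iota=i,\ (i,\Xi)\text{ is flagged at level }h\big)
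&=\mathbb E\big[p'\,\mathbf 1\{\text{flagged}\}\big]\\
&\le\mathbb E\big[\psi(p')-\psi(p_{(h)})\big]
\le\mathbb E\big[\psi(p_{(h+1)})-\psi(p_{(h)})\big].
\end{aligned}
$$
Summing over $h$ and $i$ gives at most the entropy of $\iota$, which is at most $\log k$. ∎

## Appendix B. Proof of the regret lower bound

We allow the learner to play in $K$ and to see the whole public record. Until Step 4, we ignore the rule that keeps the gains in $[-1,1]^n$.

In phase $j$, let $z_t\in\mathbb R^{k^2}$ have entries $a_t(j,i,l,+1)-a_t(j,i,l,-1)$. Let $b_t$ be the mass of $a_t$ on the penalized coordinates. The reward is
$$
y_t=s\zeta_t-b_t/3+\langle z_t,\theta-\hat\theta_{t-1}\rangle .
$$

**Step 1: The row stays hidden.** Up to public quantities, the reward equals $\langle z_t,\theta\rangle+s\zeta_t$. This is a Gaussian linear model with an adaptively chosen design. The posterior of $\theta$ is therefore Gaussian, and it is unchanged if we also condition on $\iota$ and on all variables of earlier phases. At the end of the phase,
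$$
\Sigma_j=\Big(\sigma^{-2}I+s^{-2}\sum_{t\in\text{phase }j}z_tz_t^\top\Big)^{-1}. \tag{9}
$$
Given $\iota$ and the public record, $\Sigma_{j,\iota}^{-1/2}(\theta-\hat\theta)_\iota$ is standard Gaussian. Hence $\xi^j$ is conditionally uniform.

So the conditional law of each new action, reward and string, given $\iota$ and the public record so far, does not depend on $\iota$. By induction, $\iota$ is independent of the entire public record.

**Step 2: Decomposition of the regret.** The vector $u=\phi(\iota,\xi^1,\dots,\xi^k)$ is an action, and it is never penalized. The noise $s\zeta_t$ is the same for all actions. Hence
$$
\mathrm{Reg}_T\ge\sum_jY_j+\frac13\sum_tb_t-\sum_t\langle z_t,\theta-\hat\theta_{t-1}\rangle,
\qquad
Y_j=k^{-2}\sum_{t\in\text{phase }j}\big\langle\xi^j,(\theta-\hat\theta_{t-1})_\iota\big\rangle .
$$

Condition on $\iota$, on all variables of earlier phases, and on the public record just before $\xi^j$ is disclosed. Then $\hat\theta-\hat\theta_{t-1}$ is known and $\xi^j$ has mean zero. Also, $\mathbb E\langle\operatorname{sign}\chi,B\chi\rangle=\sqrt{2/\pi}\operatorname{tr}B$ for a standard Gaussian vector $\chi$ and a fixed matrix $B$. So the conditional mean of $Y_j$ is
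$$
\Lambda_j=\sqrt{2/\pi}\;Nk^{-2}\operatorname{tr}\Sigma_{j,\iota}^{1/2}.
$$
The differences $Y_j-\Lambda_j$ are orthogonal. Since $|\xi^j|^2=k$ and $\mathbb E|(\theta-\hat\theta_{t-1})_\iota|^2\le k\sigma^2$, each has second moment at most $\mathbb EY_j^2\le N^2\sigma^2/k^2$.

Next, the terms $\langle z_t,\theta-\hat\theta_{t-1}\rangle+s\zeta_t$ are martingale differences for the public record. Their variances are at most $\sigma^2+s^2\le2s^2$. Subtracting $\sum_ts\zeta_t$ shows that $\sum_t\langle z_t,\theta-\hat\theta_{t-1}\rangle$ has $L^2$ norm at most $3s\sqrt T$. With (2), we obtain
$$
\mathrm{Reg}_T\ge\Lambda+\mathrm{Err},\qquad
\Lambda=\sum_j\Lambda_j+\frac13\sum_tb_t\ge0,\qquad
\mathbb E\,\mathrm{Err}^2\lesssim\frac{N^2\sigma^2}k . \tag{10}
$$

**Step 3: The main term.** An action of depth at least $j$ has $|z_t|^2\le k^{-3}$. An action of depth $J<j$ has $|z_t|\le1$. Its two words differ on level $J$, so one of them differs from $\xi^J$, and $b_t\ge\lambda k^{-2}$. In both cases,
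$$
|z_t|^2\le k^{-3}+k^2b_t/\lambda .
$$
By convexity, this inequality holds on all of $K$.

Fix the public record. If $\sum_tb_t\ge N\sigma$, then $\Lambda\ge N\sigma/3$.

Otherwise, (2) shows that $\sum|z_t|^2\le2N/k^3$ in every phase. Then (9) gives
$$
\operatorname{tr}(\sigma^2I-\Sigma_j)\le\frac{\sigma^4}{s^2}\cdot\frac{2N}{k^3}=\frac{\sigma^2k^2}{10}.
$$
The nonnegative numbers $\rho_i=(k\sigma)^{-2}\sum_j\operatorname{tr}(\sigma^2I-\Sigma_{j,i})$ thus have average at most $1/10$. By Step 1 and Markov's inequality, $\rho_\iota\le1/2$ with conditional probability at least $4/5$. In that case, $\Sigma_{j,\iota}^{1/2}\succeq\Sigma_{j,\iota}/\sigma$ gives
$$
\sum_j\Lambda_j\ge\sqrt{2/\pi}\,N\sigma(1-\rho_\iota)\ge N\sigma/3 .
$$
Hence $\mathbb P(\Lambda\ge N\sigma/3)\ge4/5$.

**Step 4: Bounded gains.** Each $s\zeta_t$, and each coordinate of $\theta-\hat\theta_{t-1}$, is conditionally a centered Gaussian of variance at most $s^2$. It exceeds $1/3$ in absolute value with probability at most $2T^{-8}$. So the bounded and unbounded games coincide with probability at least $1-2T^{-6}$.

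By (10) and Chebyshev's inequality, the bounded game satisfies
$$
\mathbb P(\mathrm{Reg}_T\ge N\sigma/6)\ge4/5-O(1/k)-2T^{-6}.
$$
Since $\mathrm{Reg}_T\ge-2T$ always holds in that game, we also have
$$
\mathbb E\,\mathrm{Reg}_T\ge(4/5-2T^{-6})\,N\sigma/3-O(N\sigma/\sqrt k)-4T^{-5}.
$$
Finally, $N\sigma\gtrsim n^{2/3}\sqrt{T/\log T}$ by (2). Taking $k$ large proves Theorem 1(b). ∎

## Appendix C. Proof of the Bandit PCA bound

Here $\mathbb E_t$ conditions on the past and on $G_t$. Write $W=W_t$.

**Lemma 6 (Estimator bounds).** *In every round:*

1. $\|\mathbb E_t\widehat G_t-G_t\|\le1/T$ *and* $\mathbb E_ty_t\ge\langle W,G_t\rangle-\gamma L$.
2. $\mathbb E_t[C_tWC_t^\top]\preceq96r^2L\,I$ *and* $\mathbb E_t[W^{1/2}C_t^\top C_tW^{1/2}]\preceq96r^2I$.
3. $\|C_tW^{1/2}\|\le r\sqrt{8T}$, $\ \eta\|W^{1/2}\widehat G_tW^{1/2}\|_F\le1/4$, *and* $|\langle W,\widehat G_t\rangle|\le12\ell r$.

*Proof.* We drop the indices $\alpha$ and $t$ where convenient. We use $QW\preceq2\mu Q$ and $p\ge\max(\mu D/4,\gamma)$.

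Let $w$ be uniform on the unit sphere of $\mathbb R^D$, and let $B\succeq0$ be nonzero. The variable $Dw^\top Bw/\operatorname{tr}B$ is a convex combination of variables $Dw_i^2$. Its integer moments are therefore at most those of $\chi_1^2$. In particular, it exceeds $\ell$ with probability at most $\sqrt2e^{-\ell/4}$.

*Claim 1.* The identity $\mathbb E[(w^\top Bw)ww^\top]=(2B+(\operatorname{tr}B)I)/(D(D+2))$ shows that $A$ has mean $\Pi_\alpha G_t\Pi_\alpha$ given the layer. Without truncation, $\widehat G_t$ would have mean
$$
\sum_\alpha(\Pi_\alpha G_t\Pi_\alpha-\Pi_{\alpha-1}G_t\Pi_{\alpha-1})=G_t .
$$
Since $\|A\|\le D^2y\le d^2$, truncation changes the mean by at most $4\sqrt2Ld^2e^{-\ell/4}\le1/T$. The second inequality follows from $\mathbb E_tw_tw_t^\top\succeq(1-\gamma L)W$.

*Claim 2.* The moment comparison and Hölder's inequality give $\mathbb Ey^2\le3r^2/D^2$ and $\mathbb E[y^2ww^\top]\preceq15r^2D^{-3}\Pi$. Since $A^2=\frac14D^2y^2(D(D+2)ww^\top+\Pi)$, we get $\mathbb EA^2\preceq12r^2D\,\Pi$. Thus layer $\alpha$ contributes at most $(2\mu/p)\,12r^2D\,I\preceq96r^2I$ to the first matrix, and at most $96r^2Q_\alpha$ to the second.

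*Claim 3.* Suppose that $C_t\ne0$, so that $Dy\le\ell r$ and $w^\top Ww\le\ell/D$. Then
$$
\|C_tW^{1/2}\|\le\frac{\sqrt{2\mu}}p\,\ell rD\le\ell r\sqrt{8d/\gamma}=r\sqrt{8T}.
$$
Next, $\|W^{1/2}A\|_F\le\frac{\ell r}2(3D\sqrt{\ell/D}+1)\le2\ell^{3/2}r\sqrt D$. As $Q$ commutes with $W$,
$$
\|W^{1/2}\widehat G_tW^{1/2}\|_F\le\frac{2\sqrt{2\mu}}p\|W^{1/2}A\|_F\le4\ell^{3/2}r\sqrt{8/\gamma}\le12r\sqrt{\ell T/d}=\frac1{4\eta}.
$$
Finally, $|\langle W,\widehat G_t\rangle|=|\operatorname{tr}(QWA)|/p\le3\ell r\mu D/p\le12\ell r$. ∎

*Proof of Theorem 2.*

**Step 1: The bonus.** Passing from $P_{t-1}$ to $P_t$ replaces each eigenvalue $x$ of $W_t^{1/2}P_{t-1}W_t^{1/2}$ by $\max(x,1)$. Hence $P_t\succeq P_{t-1}$, $P_t\succeq W_t^{-1}$ and $0\preceq N_t\preceq I$. Moreover, $(1-x)_+\le\log(\max(x,1)/x)$ and $P_T\preceq d(1+T^2)I$. It follows that
$$
\sum_t\langle W_t,P_t-P_{t-1}\rangle=\sum_t\operatorname{tr}N_t\le\log\frac{\det P_T}{\det P_0}\le d\log(1+T^2). \tag{11}
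$$

**Step 2: Mirror descent.** Let $H_t=\eta\widehat G_t+\frac14(P_t-P_{t-1})$. By Lemma 6, the eigenvalues $x_i$ of $W_t^{1/2}H_tW_t^{1/2}$ lie in $[-1/2,1/2]$. So
$$
\sup_{W\succ0}\ \langle W-W_t,H_t\rangle-\mathcal B(W\|W_t)=\sum_i\big(-x_i-\log(1-x_i)\big)\le\|W_t^{1/2}H_tW_t^{1/2}\|_F^2 .
$$
Put $\kappa_t=\eta^2\|W_t^{1/2}\widehat G_tW_t^{1/2}\|_F^2$. For every $U\in\Omega$, we have $\mathcal B(U\|W_1)\le d\log T$, and the usual telescoping argument gives
$$
\sum_t\langle U-W_t,H_t\rangle\le d\log T+2\sum_t\kappa_t+\frac18\sum_t\operatorname{tr}N_t .
$$
By Lemma 6, $\kappa_t\in[0,1]$ and $\mathbb E_t\kappa_t\lesssim\eta^2r^2L$. Since $\mathbb E_te^{\kappa_t}\le e^{2\mathbb E_t\kappa_t}$, we have $\sum_t\kappa_t\lesssim\eta^2r^2LT+\ell$ with probability at least $1-\delta/3$. On this event, (11) and $\langle U,P_0\rangle=d$ give, for all $U\in\Omega$,
$$
\sum_t\langle U-W_t,\widehat G_t\rangle+\frac{\langle U,P_T\rangle}{4\eta}\lesssim\frac{d\ell}\eta+\eta r^2\ell T. \tag{12}
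$$

**Step 3: Estimation error.** Let $X_t=\mathbb E_tC_t-C_t$ and $S=\sum_tX_t$. Since $P_t\succeq W_t^{-1}$, we can write $P_t^{-1/2}=W_t^{1/2}O_t$ with $O_t$ predictable and $\|O_t\|\le1$. By Lemma 6, Lemma 7 below applies with $b=2r\sqrt{8T}$ and $v=96r^2L$. It gives $\|SP_T^{-1/2}\|\lesssim r\ell\sqrt T$ with probability at least $1-\delta/3$.

For every unit vector $u$,
$$
2u^\top Su\le2\|SP_T^{-1/2}\|\,|P_T^{1/2}u|\le\frac{u^\top P_Tu}{4\eta}+4\eta\|SP_T^{-1/2}\|^2 .
$$
Average over the eigenvectors of $U$ and add the bias from Lemma 6. For all $U\in\Omega$, we get
$$
\sum_t\langle U,G_t-\widehat G_t\rangle-\frac{\langle U,P_T\rangle}{4\eta}\lesssim1+\eta r^2\ell^2T. \tag{13}
$$

**Step 4: Realized rewards.** By Lemma 6, the variables $\langle W_t,\widehat G_t\rangle-y_t$ are bounded by $13\ell r$ in absolute value, and their conditional means are at most $\gamma L+1/T$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,
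$$
\sum_t\big(\langle W_t,\widehat G_t\rangle-y_t\big)\lesssim d\ell^3+r\ell^{3/2}\sqrt T. \tag{14}
$$

Add (12), (13) and (14). The terms $\langle U,P_T\rangle$ cancel. Since $T\ge2d\ell^3$, every remaining term is $O(r\sqrt{dT}\,\ell^{3/2})$. Taking $U=(1-1/T)uu^\top+I/(dT)$, with $u$ the best unit vector in hindsight, costs at most $1$ more. ∎

## Appendix D. A concentration inequality

The following lemma adapts the trace-exponential method of [AW02] to a random, increasing normalization.

**Lemma 7.** *Let $X_t$ be $d\times d$ martingale differences, and let $0\prec P_0\preceq P_1\preceq\dots\preceq P_T$ be predictable. Suppose that $Y_t=X_tP_t^{-1/2}$ satisfies $\|Y_t\|\le b$, $\mathbb E_tY_tY_t^\top\preceq vI$ and $\mathbb E_tY_t^\top Y_t\preceq vI$. Then, with probability at least $1-\delta$,*
$$
\Big\|\Big(\sum_{t\le T}X_t\Big)P_T^{-1/2}\Big\|\le2\sqrt{vT\log(2d/\delta)}+b\log(2d/\delta).
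$$

*Proof.* Fix $s\in(0,1/b]$ and let $S_t=X_1+\dots+X_t$. For a matrix $M$ with singular values $\sigma_i(M)$, define
$$
\Psi(M)=\operatorname{tr}\exp\begin{pmatrix}0&sM\\ sM^\top&0\end{pmatrix}=2\sum_i\cosh(s\sigma_i(M)).
$$
The Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
$$
\mathbb E_t\Psi(S_tP_t^{-1/2})\le(1+s^2v)\,\Psi(S_{t-1}P_t^{-1/2}).
$$
Since $S_{t-1}P_t^{-1}S_{t-1}^\top\preceq S_{t-1}P_{t-1}^{-1}S_{t-1}^\top$, replacing $P_t$ by $P_{t-1}$ on the right can only increase each singular value. By induction, $\mathbb E\Psi(S_TP_T^{-1/2})\le2d\,e^{s^2vT}$.

Markov's inequality now gives $\|S_TP_T^{-1/2}\|\le svT+\log(2d/\delta)/s$ with probability at least $1-\delta$. Take $s=\min\{1/b,\sqrt{\log(2d/\delta)/(vT)}\}$. ∎
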